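# A Two-Slab Group Prior for Minimax Optimal Variable Selection in Non-Gaussian Generalized Additive Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider Bayesian variable selection in high-dimensional generalized additive models (GAMs) with responses from an exponential dispersion family. The selection theorem of Bai (2021) requires a bounded number of active functions, known smoothness $\alpha$, superpolynomial $p$, and signals above the estimation rate. We add a second, narrow slab to the prior. For independent covariates, the resulting posterior selects the true model once every active function has squared norm above a constant multiple of $\log p/n+(\sqrt{\log p}/n)^{4\alpha/(4\alpha+1)}$. This rate is minimax optimal, and the original prior does not attain it. The result covers all $p\ge n$ with $\log p=o(n)$ and adapts to the smoothness of each function. For $\alpha\ge 5/4$, it needs no condition on the number of active functions. We also extend the theorem for the original prior to diverging model sizes under fixed, arbitrarily dependent designs.

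*Keywords and phrases:* generalized additive model, minimax separation rate, non-Gaussian data, spike-and-slab prior, variable selection

## 1 Introduction

### 1.1 Generalized Additive Models

A GAM [10] lets each covariate act on the response through its own smooth function. Given $x_i\in[0,1]^p$, the responses $y_1,\dots,y_n$ are independent with densities $q(\cdot\,;f(x_i))$ relative to a fixed measure, where

$$
q(y;\eta)=\exp\Big\{\frac{y\,\xi(\eta)-b(\xi(\eta))}{\tau}\Big\},\qquad f(x)=\mu+\sum_{j=1}^p f_j(x_j),\qquad \int_0^1 f_j=0. \tag{1.1}
$$

Here $b$ is the cumulant function, $\tau$ is a known dispersion, and $\xi=(g\circ b')^{-1}$ for a link $g$, which need not be canonical. Logistic, probit, Poisson, negative binomial and gamma regression all have this form. Our goal is to recover the set $S_0$ of nonzero functions, of size $s_0$.

Bai [2] applied the spike-and-slab group lasso of [3] to (1.1), under the name SB-GAM. The main theorem of [2] (Theorem 3 there) asserts that the posterior probability of $S_0$ tends to one. It assumes that $s_0=O(1)$, that the smoothness $\alpha$ is known, and that $\log p\gtrsim n^{1/(2\alpha+1)}\log n$, which excludes polynomial $p$. It also assumes that the average squared Hellinger distance from the truth to every underfitted model exceeds the estimation rate

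$$
s_0\log p/n+s_0n^{-2\alpha/(2\alpha+1)}. \tag{1.2}
$$

Bayesian selection consistency has also been studied for Gaussian additive models [15, 17], for additive survival and probit models [14], and in a general framework [18]. To our knowledge, these results do not reach nonparametric signals below the estimation rate. For parametric generalized linear models, Lee et al. [12] reach the squared signal size $\log p/n$ when $s_0^3\log p=o(n)$. Li and Lu [13] recently weakened this sparsity condition and allowed non-canonical links. Both papers approximate the likelihood of a whole model by a quadratic, and neither treats nonparametric components.

In Gaussian white noise, selection is known to be possible below the estimation rate [4, 6]. The critical squared norm for one component is

$$
\frac{\log p}{n}+\Big(\frac{\sqrt{\log p}}{n}\Big)^{4\alpha/(4\alpha+1)}. \tag{1.3}
$$

For Gaussian additive regression, Wahl [16, Corollary 3] gives a frequentist selector that allows dependent covariates. It uses $s_0$ and $\alpha$, needs a further bound on $s_0$, and loses a factor $s_0^{1/(4\alpha+1)}$ in the second term of (1.3).

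We construct an ordinary posterior, under a prior that does not depend on the data, which: a) selects $S_0$ at the rate (1.3) in every family (1.1), with no loss in $s_0$ or in logarithmic factors; b) adapts to the smoothness of each component; and c) needs no sparsity condition when $\alpha\ge5/4$. For $\alpha=2$ and polynomial $p$, up to logarithms, the squared signal may be $n^{-8/9}$ and $s_0$ may be $n^{4/9}$, whereas (1.2) is $s_0n^{-4/5}$. We prove a matching lower bound and show that SB-GAM misses such signals.

This main result assumes independent random covariates and a known bound on the true predictor, while [2] has a fixed design. We therefore also improve the theorem of [2] for its own prior and fixed designs. That second result does not reach (1.3) in general.

Section 2 defines the prior, Section 3 states the results, and Section 4 concludes. The proofs are in Appendix A.

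### 1.2 Notation and Preliminaries

We write $a\lesssim a'$ if $a\le Ca'$, and $a\asymp a'$ if also $a'\lesssim a$. The constant $C$ may change from line to line. It never depends on $n$, $p$, the true function, or the separation constant $K$ introduced below. The symbol $\|\cdot\|_2$ denotes the Euclidean, operator or $L^2[0,1]$ norm. The data are $\mathcal D$, and $\mathbb P_0,\mathbb E_0$ refer to the truth. Limits hold along every sequence of truths satisfying the stated conditions.

With $m=\lceil\alpha\rceil-1$, the Hölder ball $C^\alpha(L)$ consists of the functions on $[0,1]$ whose derivatives of orders $0,\dots,m$ are bounded by $L$ and which satisfy $|h^{(m)}(x)-h^{(m)}(x')|\le L|x-x'|^{\alpha-m}$. These balls decrease as $\alpha$ increases.

Let $\phi_1,\dots,\phi_d$ be B-splines of a fixed order with equally spaced knots. We use three standard facts [7]. They are nonnegative and sum to one. They are stable: $\|\beta\|_\infty\lesssim\|\sum_k\beta_k\phi_k\|_\infty$. If the order is at least $\alpha$, their span approximates every member of $C^\alpha(L)$ uniformly to within $Cd^{-\alpha}$.

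## 2 Sparse Bayesian GAMs with Two Slabs

The group lasso density on $\mathbb R^d$ is

$$
\Psi(\beta\mid\lambda)=\frac{\lambda^de^{-\lambda\|\beta\|_2}}{2^d\pi^{(d-1)/2}\Gamma((d+1)/2)}.
$$

The SB-GAM prior analyzed in [2] has a Gaussian intercept and, independently over $j$ given $\kappa$, basis coefficients

$$
\beta_j\mid\kappa\sim(1-\kappa)\Psi(\cdot\mid\lambda_0)+\kappa\Psi(\cdot\mid\lambda_1),\quad \kappa\sim\mathrm{Beta}(1,e^t),\quad\lambda_0=\frac{1-\kappa}{\kappa},\quad\lambda_1\asymp\frac1n, \tag{2.1}
$$

with $t=c\log p$ and $c>2$. We keep this $t$, the prior on $\kappa$ and the diffuse slab. We replace the spike by a point mass and add a second slab.

Fix a lower bound $\alpha_*\ge1$ on the smoothness, and put

$$
\rho_\alpha^2=\frac tn+\Big(\frac{\sqrt t}{n}\Big)^{\frac{4\alpha}{4\alpha+1}},\qquad r^2=\frac tn+\Big(\frac{\log n}{n}\Big)^{\frac{2\alpha_*}{2\alpha_*+1}},\qquad\sigma_D^2=\frac{t+\sqrt{Dt}}{n},
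$$

$$
d=\lceil r^{-1/\alpha_*}\rceil,\qquad \bar D=\lceil\rho_{\alpha_*}^{-1/\alpha_*}\rceil .
$$

The *wide slab* $G_1$ is the law of $\sum_{k\le d}\beta_k\phi_k$ minus its integral, where $\beta\sim\Psi(\cdot\mid\lambda_1)$ and the splines have order $\lceil\alpha_*\rceil+1$.

For the second slab, split $[0,1]$ into $D$ equal cells $I_1,\dots,I_D$. Draw $z\in\mathbb R^D$ with independent $N(0,\sigma_D^2)$ entries, conditioned on $\|z\|_2^2\le9D\sigma_D^2$. Let $G_{2,D}$ be the law of $\sum_kz_k1_{I_k}$ minus its integral. The *narrow slab* $G_2$ is the uniform mixture of $G_{2,2},\dots,G_{2,\bar D}$.

The *two-slab prior* gives $\mu$ the density $e^{-|\mu|}/2$ and, independently over $j$ given $\kappa$, takes

$$
f_j\mid\kappa\sim(1-\kappa)\,\mathrm{Dirac}_0+\kappa\{n^{-d}G_1+(1-n^{-d})G_2\},\qquad\kappa\sim\mathrm{Beta}(1,e^t). \tag{2.2}
$$

The selected model is $S=\{j:f_j\ne0\}$. The wide slab estimates large components, and the narrow slab detects components too small to estimate. The narrow slab is modeled on the least favorable priors of minimax testing [11]. The observation that step functions suffice for testing at every smoothness also comes from that literature; see [1].

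Finally, let $B$ be a known bound on the true predictor. Fix a smooth nondecreasing $\chi$ with $\chi(\eta)=\eta$ for $|\eta|\le B+1$ and $\chi'(\eta)=0$ for $|\eta|\ge B+2$. Under (2.2), we pass $f$ through $\chi$ before applying (1.1), and $q(y;\eta)$ then stands for $q(y;\chi(\eta))$. This leaves the true distribution unchanged.

## 3 Asymptotic Theory

In Sections 3.1 and 3.2, the prior is (2.2), $p\ge n$ and $\log p=o(n)$. Fix $L\ge1$ and $\alpha^*\ge\alpha_*$, neither of which the prior uses. The truth belongs to

$$
\mathcal H=\Big\{f_0=\mu_0+\sum_{j\in S_0}f_{0j}:\ S_0\neq\emptyset,\ \|f_0\|_\infty\le B,\ \textstyle\int f_{0j}=0,\ f_{0j}\in C^{\alpha_j}(L),\ \alpha_*\le\alpha_j\le\alpha^*\Big\}.
$$

### 3.1 Posterior Contraction Rates

**Condition 1.** The natural parameters range over an open interval $\Theta$ on which $b''>0$. The map $\xi:\mathbb R\to\Theta$ has four continuous derivatives, and $\xi'>0$.

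**Condition 2.** The $x_{ij}$ are independent. The entries of column $j$ have a common unknown law $P_j$ with density between $1/L$ and $L$.

**Condition 3.** With $\epsilon_n^2=\min(s_0r^2,r)+s_0\sigma_{\bar D}^2$, we have $\epsilon_n^2(d+\bar D/t)\to0$.

Let $P=\prod_jP_j$. We measure the error by

$$
\Delta(f)^2=\int\min\{(f-f_0)^2,1\}\,dP,\qquad\Delta_n(f)^2=\frac1n\sum_{i}\min\{(f-f_0)^2(x_i),1\}.
$$

**Theorem 1.** Suppose that $f_0\in\mathcal H$ and Conditions 1–3 hold. Then for some constant $M$,

$$
\mathbb E_0\Pi\big(S\subset S_0,\ \Delta(f)\le M\epsilon_n,\ \Delta_n(f)\le2M\epsilon_n\mid\mathcal D\big)\to1 .
$$

*Proof.* Appendix A.1.

Theorem 1 excludes false positives without any assumption on signal strength. The average squared Hellinger distance $H_n^2=n^{-1}\sum_i\int(\sqrt{q_i}-\sqrt{q_{0i}})^2$ between the fitted and true densities is at most $C\Delta_n^2$. Also $\epsilon_n^2\lesssim s_0r^2$. In the range of $p$ considered in [2], we therefore retain the contraction rate (1.2) with $\alpha=\alpha_*$.

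### 3.2 Model Selection Consistency

**Condition 4.** For every $j\in S_0$, $\|f_{0j}\|_2\ge K\rho_{\alpha_j}$.

The following is our main theorem.

**Theorem 2.** There is a constant $K$ such that, for $f_0\in\mathcal H$ and under Conditions 1–4,

$$
\mathbb E_0\Pi(S=S_0\mid\mathcal D)\to1 .
$$

*Proof.* Appendix A.2.

**Corollary 1.** Suppose that Conditions 1 and 2 hold, and take $K$ as in Theorem 2.

(a) If $\alpha_*\ge5/4$, then $\mathbb E_0\Pi(S=S_0\mid\mathcal D)\to1$ uniformly over all $f_0\in\mathcal H$ that satisfy Condition 4, whatever the value of $s_0$.

(b) If $1\le\alpha_*<5/4$, the same holds over those $f_0$ with $s_0\le s_n$, provided that $s_n\le n^{4/15}$ and $s_n^2\log p=o(n)$.

*Proof.* Appendix A.2.

**Remark 1.** The oscillations of the components add up to the oscillation of $f_0$, so

$$
\sum_{j\in S_0}\|f_{0j}\|_\infty\le2B. \tag{3.1}
$$

For a common smoothness $\alpha$, the largest models in $\mathcal H$ that satisfy Condition 4 thus have $s_0\asymp1/\rho_\alpha$. Part (a) covers all of them.

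Condition 4 cannot be weakened by more than a constant factor, for any method and in any family.

**Theorem 3.** Suppose that Condition 1 holds, the $x_{ij}$ are independent and uniform, and $\alpha\in[\alpha_*,\alpha^*]$. There is $k_0>0$ such that

$$
\inf_{\widehat S}\ \sup_{f_0}\ \mathbb P_0(\widehat S\ne S_0)\to1 .
$$

The infimum is over all selectors. The supremum is over $f_0\in\mathcal H$ with a single component, which lies in $C^\alpha(L)$ and has norm at least $k_0\rho_\alpha$.

*Proof.* Appendix A.3.

### 3.3 Model Selection under the Original Prior

We now return to (2.1), without $\chi$. The predictor vector is $\eta=\mu1_n+\sum_j\widetilde X_j\beta_j$, where $\widetilde X_j$ is the $n\times d$ centered basis matrix. Following [2], the selected model is

$$
S=\{j:\|\beta_j\|_2>\omega\},\qquad\omega=\frac1{\lambda_0-\lambda_1}\log\frac{(1-\kappa)\lambda_0^d}{\kappa\lambda_1^d}.
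$$

In the next condition and theorem, $d$ and $t$ are free and $s_0\ge1$.

**Condition 5.** The design is fixed, and $\max_j\|\widetilde X_j\|_2^2\le Ln$. The true predictor is $\eta_0=\mu_01_n+\sum_{j\in S_0}\widetilde X_j\beta_{0j}+\delta_0$ with $\|\delta_0\|_2^2\le Ls_0d\log n$. The quantities $|\mu_0|$, $\|\eta_0\|_\infty$, $\|\delta_0\|_\infty$ and $\|\beta_{0j}\|_\infty$ are at most $L$.

For $d\asymp n^{1/(2\alpha+1)}$, the bounds on $\widetilde X_j$ and $\|\delta_0\|_2$ follow from Conditions 1 and 2 of [2]. The remaining bounds are also used in the proofs of [2].

**Theorem 4.** Suppose that Conditions 1 and 5 hold, and fix $\gamma>1$. There is a constant $K$ with the following property. Assume that $t\ge\max(\gamma\log p,\,Ks_0d\log n)$ and $s_0t\le n$. Assume also that

$$
nH_n^2\ge Kt\,|S_0\setminus S'| \tag{3.2}
$$

for every $S'$ with $|S'|\le Ks_0$ and every predictor in the span of $1_n$ and the columns of $\widetilde X_j$, $j\in S'$. Then $\mathbb E_0\Pi(S=S_0\mid\mathcal D)\to1$.

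*Proof.* Appendix A.4.

With the original choice $t=c\log p$, Theorem 4 lets $s_0$ diverge as long as $s_0d\log n=o(\log p)$ and $s_0\log p=o(n)$. A model that omits one function then needs separation of order $\log p/n$ instead of $s_0\log p/n$. Taking $t\asymp\log p+s_0d\log n$ removes the lower bound on $p$. The original prior nevertheless has two limitations.

**Proposition 1.** Suppose that Condition 1 holds. Take (2.1) with $t=c\log p$, $c>2$, and $d\asymp n^{1/(2\alpha+1)}$ B-splines, $\alpha\ge1$. Let $p\ge n^8$, $\log p=o(n)$ and $S_0=\{1\}$.

(a) Under Condition 2, if $f_0\in\mathcal H$ and $n\|f_{01}\|_2^2=o(d\log n)$, then $\mathbb E_0\Pi(S=S_0\mid\mathcal D)\to0$.

(b) If $d\log n=O(\log p)$, there is a Gaussian example in which $H_n^2$ exceeds (1.2) on every underfitted model, and yet $\mathbb E_0\Pi(S=S_0\mid\mathcal D)\to0$.

*Proof.* Appendix A.4.

By (a), the selection thresholds of the two priors differ by a power of $n$ when $p$ is polynomial. By (b), the separation condition of [2] must be read with a sufficiently large constant, as in (3.2).

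## 4 Conclusion

A second, narrow slab lets a spike-and-slab posterior select the components of a non-Gaussian GAM at the minimax separation rate. For independent covariates, this holds adaptively and, when $\alpha_*\ge5/4$, for every model size that the function class permits.

We have not established this rate for dependent covariates, where Theorem 4 is our only result. We also do not know whether the sparsity condition in Corollary 1(b) can be removed, and we have not studied computation under (2.2).

## References

[1] Arias-Castro, E., Pelletier, B., and Saligrama, V. (2018). Remember the curse of dimensionality: The case of goodness-of-fit testing in arbitrary dimension. *Journal of Nonparametric Statistics*, 30(2):448–471.

[2] Bai, R. (2021). Spike-and-slab group lasso for consistent estimation and variable selection in non-Gaussian generalized additive models. *arXiv:2007.07021*, version of June 2021.

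[3] Bai, R., Moran, G. E., Antonelli, J. L., Chen, Y., and Boland, M. R. (2022). Spike-and-slab group lassos for grouped regression and sparse generalized additive models. *Journal of the American Statistical Association*, 117(537):184–197.

[4] Butucea, C. and Stepanova, N. (2017). Adaptive variable selection in nonparametric sparse additive models. *Electronic Journal of Statistics*, 11(1):2321–2357.

[5] Candès, E., Fan, Y., Janson, L., and Lv, J. (2018). Panning for gold: 'Model-X' knockoffs for high dimensional controlled variable selection. *Journal of the Royal Statistical Society: Series B*, 80(3):551–577.

[6] Comminges, L. and Dalalyan, A. S. (2012). Tight conditions for consistency of variable selection in the context of high dimensionality. *The Annals of Statistics*, 40(5):2667–2696.

[7] de Boor, C. (2001). *A Practical Guide to Splines, Revised Edition*. Springer.

[8] Freedman, D. A. (1975). On tail probabilities for martingales. *The Annals of Probability*, 3(1):100–118.

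[9] Ghosal, S. and van der Vaart, A. (2007). Convergence rates of posterior distributions for noniid observations. *The Annals of Statistics*, 35(1):192–223.

[10] Hastie, T. and Tibshirani, R. (1986). Generalized additive models. *Statistical Science*, 1(3):297–310.

[11] Ingster, Y. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

[12] Lee, J., Chae, M., and Martin, R. (2025). Advances in Bayesian model selection consistency for high-dimensional generalized linear models. *arXiv:2408.04359*.

[13] Li, H. and Lu, X. (2026). Bernstein–von Mises theorem for sparse generalized linear models. *arXiv:2605.27137*.

[14] Rossell, D. and Rubio, F. J. (2023). Additive Bayesian variable selection under censoring and misspecification. *Statistical Science*, 38(1):13–29.

[15] Shang, Z. and Li, P. (2014). High-dimensional Bayesian inference in nonparametric additive models. *Electronic Journal of Statistics*, 8(2):2804–2847.

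[16] Wahl, M. (2014). Variable selection in high-dimensional additive models based on norms of projections. *arXiv:1406.0052*.

[17] Wei, R., Reich, B. J., Hoppin, J. A., and Ghosal, S. (2020). Sparse Bayesian additive nonparametric regression with application to health effects of pesticides mixtures. *Statistica Sinica*, 30:55–79.

[18] Yang, Y. and Pati, D. (2017). Bayesian model selection consistency and oracle inequality with intractable marginal likelihood. *arXiv:1701.00311*.

## A Proofs of Main Results

We first obtain a crude contraction rate by the testing method of [9]. We then condition on the responses and on all covariates except those under examination, a device borrowed from conditional randomization tests [5]. The posterior over models that omit these covariates is fixed under this conditioning. It can therefore be averaged over without any Laplace approximation.

Throughout, $n$ is large and $\Lambda(f)$ is the likelihood ratio of $f$ to the truth. We begin with some standard tools.

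**Lemma A.1** (evidence lower bound; cf. [9, Lemma 10]). If $-\mathbb E_0\log\Lambda\le R$ and $\mathrm{Var}_0\log\Lambda\le V$ on a set $\mathcal N$ with $\Pi(\mathcal N)>0$, then $\mathbb P_0\{\int\Lambda\,d\Pi\le\Pi(\mathcal N)e^{-R-x}\}\le V/x^2$ for $x>0$.

*Proof.* Restrict $\Pi$ to $\mathcal N$ and normalize it. Apply Jensen's inequality, and then Chebyshev's inequality to the average of $\log\Lambda$. ∎

Suppose that $\int\Lambda\,d\Pi\ge e^{-R}$ with probability tending to one. For a test $\varphi$ and a set $U$, which may depend on the covariates, Fubini's theorem gives

$$
\mathbb E_0\Pi(U\mid\mathcal D)\le o(1)+\mathbb E_0\varphi+e^{R}\int\mathbb E_f[1_U(f)(1-\varphi)]\,d\Pi(f). \tag{A.1}
$$

Under $\Psi(\cdot\mid\lambda)$, the variable $\lambda\|\beta\|_2$ is Gamma$(d,1)$. Hence, for $d\le n$, $\|\beta^*\|_\infty\le C$ and $\lambda\ge\lambda_1$,

$$
\Psi(\|\beta-\beta^*\|_2\le n^{-2}\mid\lambda_1)\ge e^{-Cd\log n},\qquad\Psi(\|\beta\|_2>n^4\mid\lambda)\le e^{-2n^2}. \tag{A.2}
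$$

Let $\psi(\eta)$ be the mean of $\arctan y$ under $q(\cdot\,;\eta)$. It is nondecreasing. Where $\chi$ has no effect, its derivative $\xi'\,\mathrm{Cov}(y,\arctan y)/\tau$ is continuous and positive. So if $\eta_0$ is a value of the true predictor and $w\in[-1,1]$ lies between $0$ and $\eta-\eta_0$, then

$$
w\{\psi(\eta)-\psi(\eta_0)\}\ge w^2/C. \tag{A.3}
$$

The Fisher information is locally bounded, so the squared Hellinger distance is at most $C\min\{(\eta-\eta_0)^2,1\}$.

Markov's inequality for polynomials shows that every $h$ in the span of $\phi_1,\dots,\phi_d$ satisfies

$$
|h|\ge\|h\|_\infty/2\quad\text{on some interval of length }1/(Cd). \tag{A.4}
$$

Finally, let a martingale start at zero, have increments bounded by $a$, and have conditional variances summing to at most $V$. Freedman's inequality [8] states that its absolute value ever exceeds $x$ with probability at most $2\exp\{-x^2/(2V+2ax)\}$.

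### A.1 Proof of Theorem 1

**Rates.** Write $\epsilon=\epsilon_n$, $\bar\sigma=\sigma_{\bar D}$, $\Gamma=1+\sqrt{\bar D/t}$ and $\delta=6\sqrt{\bar D}\,\bar\sigma$. Then $n\bar\sigma^2=t\Gamma$ and $t+d\log n\lesssim nr^2\le n\epsilon^2$. Put $D_\alpha=\rho_\alpha^{-1/\alpha}$. The definition of $\rho_\alpha$ gives

$$
D_\alpha\asymp\min\{(n/t)^{1/(2\alpha)},(n/\sqrt t)^{2/(4\alpha+1)}\},\qquad\sqrt{D_\alpha t}/n\le\rho_\alpha^2. \tag{A.5}
$$

Thus $D_\alpha\lesssim\bar D$ for $\alpha\ge\alpha_*$, and $\bar\sigma\lesssim\rho_{\alpha_*}$. Comparing $t$ with $n^{1/(2\alpha_*+1)}$ shows that $\rho_{\alpha_*}\lesssim r$. Since $\alpha_*\ge1$, (A.5) also gives

$$
\Gamma^2\delta^2\lesssim\bar Dt/n+\bar D^{5/2}/(n\sqrt t)\lesssim\sqrt{t/n}+1/t .
$$

Together with Condition 3, this yields

$$
\Gamma\delta\to0,\qquad\Gamma\epsilon\to0,\qquad\sqrt d\,\epsilon\to0. \tag{A.6}
$$

**Centering.** In Sections A.1 and A.2, we recenter all true and fitted components to have $P_j$-mean zero, and $\|\cdot\|$ is the $L^2(P)$ norm. Different components are then orthogonal. The bound (3.1) still holds, and the norms in Condition 4 change by bounded factors. A draw $h$ from $G_2$ satisfies $\|h\|_\infty\le\delta$ and $\|h\|\le C\bar\sigma$.

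Given the components, the new intercept $\nu$ has prior density $\frac12\exp(-|\nu+\sum_j\int_0^1f_j|)$. Adding an index to a model of size $s$ multiplies its prior probability by $(s+1)/(e^t+p-s-1)$. Suppose we replace $f_j=0$ by a function $h$ with $\|h\|_\infty\le1$, keeping $\nu$ and the other components fixed. The prior measure is then multiplied by

$$
\varpi\,\{n^{-d}G_1+(1-n^{-d})G_2\}(dh),\qquad\text{where }e^{-t}/6\le\varpi\le3pe^{-t}. \tag{A.7}
$$

**Likelihood bounds.** Let $\ell_i(\eta)=\log q(y_i;\eta)$ and $Q_i=\ell_i''+(\ell_i')^2$. Because of $\chi$, there are variables $A_i=C(1+|y_i|)\ge1$ such that, for all $\eta$ and $1\le k\le4$,

$$
|\ell_i^{(k)}(\eta)|\le A_i,\qquad|\partial_\eta^kq(y_i;\eta)|\le A_i^kq(y_i;\eta).
$$

The true natural parameters lie in a compact subset of $\Theta$, so $\mathbb E_0(e^{3a_0A_i}\mid x_i)\le C$ for some $a_0>0$. Write $v_{0i}=\ell_i'(f_0(x_i))$ and, for a given $f$, $v_i=\ell_i'(f(x_i))$. For a small constant $\iota>0$, define

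$$
\mathcal Y_1=\Big\{\max_iA_i\le C\log n,\ \sum_iA_i^4e^{a_0A_i}\le Cn\Big\},\qquad
\mathcal Y_2=\Big\{\Big|\sum_iQ_i(f_0(x_i))\Big|\le n\epsilon,\ \sum_iv_{0i}^2\ge\iota n\Big\}.
$$

We have $\mathbb E_0Q_i(f_0(x_i))=0$, $\mathbb E_0v_{0i}^2\ge2\iota$ and $n\epsilon^2\to\infty$. Chebyshev's inequality and a union bound show that $\mathcal Y=\mathcal Y_1\cap\mathcal Y_2$ has probability tending to one. This event depends only on the responses and the active columns.

The functions $\ell_i'$ and $Q_i$ are bounded and Lipschitz, with constants $A_i$ and $3A_i^2$ respectively. By Cauchy–Schwarz, on $\mathcal Y$ and for all $f$,

$$
\Big|\sum_iQ_i(f(x_i))\Big|\le Cn\{\epsilon+\Delta_n(f)\},\qquad\sum_iA_i|v_i-v_{0i}|\le Cn\Delta_n(f). \tag{A.8}
$$

For a prior draw $f$, let $T$ be the set of *inactive* indices whose components come from $G_2$. Write $f=f^\flat+H$, where $H=\sum_{j\in T}f_j$.

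**Lemma A.2** (crude contraction). For constants $M_0$ and $M$, the expected posterior probability of

$$
\{|S|\le M_0n\epsilon^2/t,\ \Delta(f^\flat)\le M\epsilon,\ \Delta_n(f^\flat)\le2M\epsilon\}
$$

tends to one.

*Proof.* Let $S_1=\{j\in S_0:\|f_{0j}\|>r\}$. By (3.1), both $|S_1|r^2$ and $\sum_{j\in S_0\setminus S_1}\|f_{0j}\|^2$ are at most $\min(s_0r^2,2Br)$. Let $\mathcal N$ consist of the draws with $S=S_1$ and $|\nu-\int f_0\,dP|\le1/n$ whose components are splines within uniform distance $Cr$ of the true ones.

On $\mathcal N$, orthogonality gives $\|f-f_0\|\le C\epsilon$. Also $\sum_j\|f_j\|_\infty\le C$, so the density of $\nu$ is bounded below. By (A.2),

$$
\Pi(\mathcal N)\ge\exp\{-C|S_1|(t+d\log n)-C\log n\}\ge e^{-Cn\epsilon^2}.
$$

The bounds on $\ell_i'$ and $\ell_i''$ allow $R=V=Cn\epsilon^2$ in Lemma A.1. Hence (A.1) applies with $R=C_1n\epsilon^2$.

Since $\mathbb E\kappa^k\le k!\,e^{-tk}$, the prior probability of at least $k$ nonzero components is at most $(pe^{-t})^k$. That of at least $k$ spline components is at most $(pe^{-t}n^{-d})^k$. By (A.1) and (A.2), for large $M_0$ we may restrict attention to draws such that:

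- $|S|\le M_0n\epsilon^2/t$;
- there are at most $M_0n\epsilon^2/(t+d\log n)$ spline components;
- $|\mu|\le n^2$, and all spline coefficient vectors have norm at most $n^4$.

For each possible set of spline indices, cover the functions "$\nu$ plus the spline components" by uniform balls of radius $1/n$, with centers $f^*$ depending only on those indices. In total, $e^{Cn\epsilon^2}$ centers suffice. For a draw $f$ and its center,

$$
\|f^\flat-f^*\|\le1/n+C\sqrt{s_0}\,\bar\sigma\le C\epsilon,\qquad\|H\|^2\le C|T|\bar\sigma^2\le C\Gamma\epsilon^2=o(\epsilon). \tag{A.9}
$$

Let $w$ be $f^*-f_0$ truncated to $[-1,1]$. If $\Delta(f^\flat)>M\epsilon$ and $M$ is large, then $\|w\|\ge M\epsilon/2$. The variable $w(x)\{\arctan y-\psi(f_0(x))\}$ is bounded, has second moment at most $\pi^2\|w\|^2$, and has mean zero under the truth.

Under $f$, the function $H$ is centered and independent of $(w,f^\flat)$. Since $\psi'$ and $\psi''$ are bounded, Taylor's theorem, (A.3) and (A.9) bound the mean of this variable below by

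$$
\|w\|^2/C-C\|w\|\big(\|f^\flat-f^*\|+\|H\|^2\big)\ge\|w\|^2/(2C).
$$

Thresholding its sample mean gives a test with both errors at most $2e^{-n\|w\|^2/C}$, by Freedman's inequality. Take the maximum of these tests over all centers with $\|w\|\ge M\epsilon/2$. For large $M$, (A.1) removes $\{\Delta(f^\flat)>M\epsilon\}$.

For a fixed $f$ with $\Delta(f^\flat)\le M\epsilon$, Chernoff's bound shows that $\Delta_n(f^\flat)>2M\epsilon$ has probability at most $e^{-2M^2n\epsilon^2}$. Applying (A.1) with $\varphi=0$ finishes the proof. ∎

**Lemma A.3** (averaging small components). Let $F>0$ satisfy $|F^{(k)}|\le A^kF$ on $\mathbb R$ for $k\le4$, with $A\ge1$. Let $H$ be a finite sum of independent centered variables, each bounded by $\delta$, with total variance $V$. Then

$$
\log\frac{\mathbb EF(\eta+H)}{F(\eta)}\le\frac V2\,\frac{F''(\eta)}{F(\eta)}+V(V+\delta)A^4e^{2A\delta}.
$$

*Proof.* Take one summand $h$, with variance $v$, and put $\widetilde F=\mathbb EF(\cdot+h)$. Then $\widetilde F$ satisfies the same derivative bounds, and $\widetilde F\ge e^{-A\delta}F$. Taylor's theorem gives

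$$
|\widetilde F-F|\le\tfrac v2A^2e^{A\delta}F,\qquad|\widetilde F''-F''|\le\tfrac v2A^4e^{A\delta}F,\qquad\log\frac{\widetilde F}F\le\frac v2\frac{F''}F+v\delta A^3e^{A\delta}.
$$

The first two bounds imply $|\widetilde F''/\widetilde F-F''/F|\le vA^4e^{2A\delta}$. Add the summands one at a time and sum the third bound. ∎

*Proof of Theorem 1.* By Lemma A.2, it suffices to exclude inactive components on the set of that lemma.

**Part I: Inactive narrow components.** Fix a nonempty $T\subset S_0^c$ with $|T|\le M_0n\epsilon^2/t$. Let $\Pi_T$ be the posterior conditioned on $f_j=0$ for all $j\in T$. By (A.7), the posterior mass of the draws with this $T$ and with $\Delta_n(f^\flat)\le2M\epsilon$ is at most

$$
(3pe^{-t})^{|T|}\int_{\Delta_n(f)\le2M\epsilon}\int\frac{\Lambda(f+H)}{\Lambda(f)}\,dG_2^{\otimes T}(H)\,d\Pi_T(f).
$$

Condition on the responses and the columns outside $T$. This fixes $\Pi_T$, $\mathcal Y$ and the range of integration. The entries of the columns in $T$ remain independent with laws $P_j$.

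Put $V=\|H\|^2$. On $\mathcal Y$, Lemma A.3, (A.8) and (A.9) bound the logarithm of the conditional mean of the likelihood ratio by

$$
CnV(\epsilon+V+\delta)\le C|T|\,t\,\Gamma(\epsilon+\Gamma\epsilon^2+\delta)=o(t)\,|T|,
$$

where we used (A.6). Summing over $T$ bounds the expected mass by $(1+3pe^{-t+o(t)})^p-1$. This tends to zero because $c>2$. We may now assume that $f=f^\flat$.

**Part II: Inactive spline components.** Suppose that $\Delta(f)\le M\epsilon$, and fix $j$. Since $P$ is a product measure, Fubini's theorem gives a constant $a$ with

$$
\int\min\{(f_j-f_{0j}-a)^2,1\}\,dP_j\le M^2\epsilon^2. \tag{A.10}
$$

Let $j\notin S_0$ and let $f_j=h$ be a spline. Then (A.4) and (A.6) give $\|h-a\|_\infty\le C\sqrt d\,\epsilon$. As $h$ is centered, $\|h\|_\infty\le\delta':=C\sqrt d\,\epsilon\to0$.

We claim that, with probability tending to one,

$$
\sum_iv_{0i}h(x_{ij})\le\frac\iota4n\|h\|^2+C_2(t+d\log n) \tag{A.11}
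$$

for all $j\notin S_0$ and all centered splines with $\|h\|_\infty\le1$. Indeed, $\mathbb E_0e^{\lambda v_{0i}h(x_{ij})}\le\exp(C\lambda^2\|h\|^2)$ for $0<\lambda\le a_0$. So for a small fixed $\lambda$, the sum exceeds $\iota n\|h\|^2/4+x$ with probability at most $e^{-\lambda x}$. Take a union bound over $j$ and over a uniform $1/n$-net with at most $(3n)^d$ elements. On $\mathcal Y_1$, passing from the net to a general $h$ changes both sides by $O(1)$. This proves the claim.

Fix $\theta\in(0,1/2]$ with $\theta C_2<1-2/c$. Consider $f$ with $f_j=0$ and $\Delta_n(f)\le2M\epsilon+\delta'$, and a centered spline with $\|h\|_\infty\le\delta'$. On the event (A.11),

$$
\frac{\Lambda(f+h)}{\Lambda(f)}\le e^{\theta\iota n\|h\|^2/4+\theta C_2(t+d\log n)}\prod_iF_i(h(x_{ij})),\qquad F_i(z)=\frac{q(y_i;f(x_i)+z)}{q(y_i;f(x_i))}e^{-\theta v_{0i}z}.
$$

Here $F_i(0)=1$, $|F_i'''(z)|\le8A_i^3e^{2A_i|z|}$, and

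$$
F_i''(0)=Q_i(f(x_i))-2\theta v_iv_{0i}+\theta^2v_{0i}^2 .
$$

By (A.8), $\sum_iF_i''(0)\le-\theta\iota n$ on $\mathcal Y$. Average over column $j$, conditionally on everything else. Since $h$ is centered, the conditional mean of the product is at most

$$
\exp\{-\theta\iota n\|h\|^2/2+C\delta'n\|h\|^2\}\le\exp(-\theta\iota n\|h\|^2/4).
$$

Now integrate against $G_1$ and $\Pi_{\{j\}}$ as in Part I, and sum over $j$. The expected posterior mass in question is at most

$$
o(1)+3p^2e^{-t}n^{-d}e^{\theta C_2(t+d\log n)}\to0 .
$$

This completes the proof. ∎

### A.2 Proofs of Theorem 2 and Corollary 1

The first lemma is a version of the step function bound used in minimax testing [1, 11].

**Lemma A.4** (sampling inequality). Let $N=\lceil\alpha^*\rceil$, let $D$ be a multiple of $2N$, and let $u_k$ lie in the closure of $I_k$. If $h$ differs by a constant from a member of $C^\alpha(L)$, $1\le\alpha\le\alpha^*$, then

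$$
\|h\|_2^2\le CD^{-1}\sum_kh(u_k)^2+CD^{-2\alpha}.
$$

*Proof.* On a block of $2N$ consecutive cells, $h$ is within $CD^{-\alpha}$ of a polynomial of degree less than $N$. The points $u_k$ in alternate cells form $N$ nodes at mutual distance at least $1/D$. Lagrange interpolation at these nodes gives $|h|\le C\max_k|h(u_k)|+CD^{-\alpha}$ on the block, with the maximum taken over the block. Square, integrate and sum over blocks. ∎

**Lemma A.5** (lower tail of a weighted chi-square statistic). Let $k_1,\dots,k_n$ be independent elements of $\{1,\dots,D\}$ with probability vectors $\pi_i$. Put $\zeta_i=v_i(\mathbf e_{k_i}-\pi_i)$, where the $\mathbf e_k$ are the coordinate vectors and the $v_i$ are fixed numbers. Suppose that

$$
D\lesssim n^{2/5},\qquad\max_i|v_i|\lesssim\log n,\qquad\sum_iv_i^2\|\pi_i\|_\infty\lesssim n/D .
$$

For any fixed $\bar Z\in\mathbb R^D$, with probability at least $1-C/n$,

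$$
\Big\|\bar Z+\sum_i\zeta_i\Big\|_2^2\ge\frac12\|\bar Z\|_2^2+\sum_iv_i^2-Cn\Big(\sqrt{\frac{\log n}D}+\frac{\log n}D\Big).
$$

*Proof.* Let $M_i=\sum_{l\le i}\zeta_l$ and $x_0=C\sqrt{n\log n/D}$. For a unit vector $w$, the variable $\langle w,\zeta_i\rangle$ has variance at most $v_i^2\|\pi_i\|_\infty$ and is bounded by $C\log n$. Since $\log^2n=o(x_0)$, Freedman's inequality gives $|\langle w,M_i\rangle|\le x_0$ with probability at least $1-2n^{-3}$. Thus, with probability at least $1-C/n$,

$$
\max_i\|M_i\|_\infty\le x_0,\qquad2|\langle\bar Z,M_n\rangle|\le\tfrac12\|\bar Z\|_2^2+2x_0^2 .
$$

Because $\|\pi_i\|_\infty\ge1/D$, we have $\sum_iv_i^2\le Cn$. Therefore

$$
\sum_iv_i^2-Cn/D\le\sum_i\|\zeta_i\|_2^2\le Cn .
$$

It remains to bound $U_n$ from below, where $U_i=\|M_i\|_2^2-\sum_{l\le i}\|\zeta_l\|_2^2$. This is a martingale with increments $2\langle M_{i-1},\zeta_i\rangle$. Stop it when $\|M_i\|_\infty>x_0$ or $U_i>n$. Before stopping, $\|M_i\|_2^2\le Cn$. The stopped increments are therefore bounded by $Cx_0\log n$, and their conditional variances sum to at most $Cn^2/D$.

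By Freedman's inequality, the stopped martingale stays within $x_1=Cn\sqrt{\log n/D}$ of zero with probability at least $1-2/n$. If $x_1\le n$, no stopping occurs on these events, and $U_n\ge-x_1$. If $x_1>n$, then $U_n\ge-\sum_i\|\zeta_i\|_2^2\ge-Cx_1$. ∎

*Proof of Theorem 2.* Take $K\ge1$. By (3.1) and Condition 4, $s_0\lesssim\sqrt{n/t}$. By Theorem 1, we need only exclude draws with $\Delta(f)\le M\epsilon$, $\Delta_n(f)\le2M\epsilon$ and $f_j=0$ for some $j\in S_0$.

**Part I: Reduction.** The function $f_{0j}$ is centered and $L$-Lipschitz. For such a draw, (A.10) gives $\min(\|f_{0j}+a\|_\infty,1)^3\le C\epsilon^2$, and hence $\|f_{0j}\|_\infty\le C\epsilon^{2/3}$. We need only consider indices $j$ with this property. Fix one of them.

Let $\mathcal F_j$ be generated by the responses and all columns except the $j$th. Put $\eta_i^-=f_0(x_i)-f_{0j}(x_{ij})$ and $v_i^-=\ell_i'(\eta_i^-)$. Then $|v_i^--v_{0i}|\le A_i\|f_{0j}\|_\infty$. By (A.8), on $\mathcal Y$ the draws to be excluded lie in

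$$
\mathcal G_j=\Big\{f:\ f_j=0,\ \Big|\sum_iQ_i(f(x_i))\Big|\le Cn\epsilon,\ \sum_iv_iv_i^-\ge\iota n/2\Big\}.
$$

Both $\mathcal G_j$ and the conditional posterior $\Pi_j=\Pi(\cdot\mid\mathcal G_j,\mathcal D)$ are $\mathcal F_j$-measurable. If $\mathcal G_j$ has prior mass zero, there is nothing to prove.

Let $D$ be the largest multiple of $2N$ not exceeding $\min(D_{\alpha_j},\bar D)$. Then $D\asymp D_{\alpha_j}\to\infty$. Write $\sigma=\sigma_D$ and, from now on, $a=n\sigma^2/D=t/D+\sqrt{t/D}$. By (A.5) and Condition 4,

$$
\sigma+D^{-\alpha_j}\le C\|f_{0j}\|/K. \tag{A.12}
$$

We also use the event $\mathcal Y_3$ on which $\sum_iA_i1\{x_{ij}\in I_k\}\le Cn/D$ for all $j\in S_0$, $D\le\bar D$ and $k\le D$. Since $\mathbb E_0\exp(a_0A_i1\{x_{ij}\in I_k\})\le1+C/D$, its complement has probability at most $s_0\bar D^2e^{-n/\bar D}\to0$.

**Part II: The cell scores are large.** Condition on $\mathcal F_j$, assume $\mathcal Y_1$, and fix $f\in\mathcal G_j$. The $x_{ij}$ are conditionally independent, with $P_j$-densities

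$$
\varrho_i(x)=\frac{q(y_i;\eta_i^-+f_{0j}(x))}{\int q(y_i;\eta_i^-+f_{0j})\,dP_j}.
$$

Put $s=\|f_{0j}\|_\infty=o(1)$. Expanding the numerator and denominator at $\eta_i^-$ gives

$$
\varrho_i\le e^{2A_is},\qquad|\varrho_i(x)-1-v_i^-f_{0j}(x)|\le A_i^2e^{3A_is}\{f_{0j}(x)^2+\|f_{0j}\|^2\}. \tag{A.13}
$$

Let $k_i$ be the cell containing $x_{ij}$, and let $\bar\pi=(P_j(I_k))_{k\le D}$. Define

$$
Z=\sum_iv_i(\mathbf e_{k_i}-\bar\pi),\qquad W=\sum_iv_i^2\le Cn .
$$

By (A.13), the conditional mean of $Z$ has entries

$$
\bar Z_k=\int_{I_k}\Big\{\Big(\sum_iv_iv_i^-\Big)f_{0j}+\mathcal R\Big\}dP_j,\qquad\|\mathcal R\|\le Cns\|f_{0j}\| .
$$

The remainder $\mathcal R$ contributes at most $C\|\mathcal R\|/\sqrt D$ to $\|\bar Z\|_2$. By the mean value theorem, $\int_{I_k}f_{0j}\,dP_j=\bar\pi_kf_{0j}(u_k)$ for a point $u_k$ in the closure of $I_k$. For large $K$, Lemma A.4, (A.12) and the definition of $\mathcal G_j$ therefore give

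$$
\|\bar Z\|_2^2\ge n^2\|f_{0j}\|^2/(CD)\ge K^2na/C .
$$

The hypotheses of Lemma A.5 follow from (A.5), (A.13) and $\mathcal Y_1$. Its error term is at most $Cna$, because $t\ge\log n$. Hence, for large $K$, with conditional probability at least $1-C/n$,

$$
\|Z\|_2^2\ge W+K^2na/C. \tag{A.14}
$$

**Part III: The Bayes factor is large.** We show that (A.14), $\mathcal Y_1$ and $\mathcal Y_3$ imply

$$
\mathrm{BF}(f):=\int\frac{\Lambda(f+h)}{\Lambda(f)}\,dG_{2,D}(h)\ge e^{4t}. \tag{A.15}
$$

The centered step function with heights $z$ takes the value $h_i=\langle z,\mathbf e_{k_i}-\bar\pi\rangle$ at $x_{ij}$. On $\mathcal Y_3$, we have $\sum_iA_ih_i^2\le C(n/D)\|z\|_2^2$. For $\|z\|_2^2\le9D\sigma^2$, the log likelihood ratio $\mathcal L(z)$ thus satisfies

$$
\mathcal L(z)\ge\langle z,Z\rangle+\frac12\sum_i\ell_i''(f(x_i))h_i^2-Cn\sigma^2\delta .
$$

The last term is $o(t)$ by (A.6).

Let $\zeta$ have independent $N(0,\sigma^2)$ entries conditioned on $\|\zeta\|_2^2\le2D\sigma^2$, an event of probability at least $1/2$. Then $\zeta$ is centered, and its covariance is $\tilde\sigma^2$ times the identity, with $\tilde\sigma\le\sigma$. If $\|m\|_2^2\le D\sigma^2$, then $m+\zeta$ lies in the support of the heights. Substituting $z=m+\zeta$ and using Jensen's inequality gives

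$$
\log\mathrm{BF}(f)\ge\mathbb E_\zeta\mathcal L(m+\zeta)-\frac{\|m\|_2^2}{2\sigma^2}-\log2 .
$$

Now $\|\mathbf e_{k_i}-\bar\pi\|_2^2=1+O(1/D)$. On $\mathcal G_j$, we also have $\sum_i\ell_i''(f(x_i))\ge-W-Cn\epsilon$. So $\zeta$ contributes at least $-\sigma^2W/2-Cn\sigma^2(\epsilon+1/D)$ to the expected quadratic term. Since $n\sigma^2(\epsilon+1/D)\le Ct$, we obtain

$$
\log\mathrm{BF}(f)\ge\langle m,Z\rangle-\Big(\frac1{2\sigma^2}+\frac{Cn}D\Big)\|m\|_2^2-\frac{\sigma^2W}2-Ct. \tag{A.16}
$$

We take $m$ in the direction of $Z$ and distinguish two cases.

If $D\ge Kt$, then $a\le2/\sqrt K$. Put $x^2=W+\sqrt K\,na\le Cn$ and take $\|m\|_2=\sigma^2x$. For large $K$, we have $x\le\|Z\|_2$ by (A.14), and $\|m\|_2^2/(D\sigma^2)\le Ca\le1$. Then (A.16) is at least

$$
\frac{\sigma^2}2(x^2-W)-Can\sigma^2-Ct=\Big(\frac{\sqrt K}2-C\Big)an\sigma^2-Ct .
$$

Since $an\sigma^2=(t+\sqrt{Dt})^2/D\ge t$, this exceeds $4t$ for large $K$.

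If $D<Kt$, then $D\le\sqrt K\,n\sigma^2$. Take $\|m\|_2=\sqrt D\,\sigma$. By (A.14), $\langle m,Z\rangle\ge Kn\sigma^2/C$. Then (A.16) is at least $(K/C-\sqrt K/2-C)\,n\sigma^2$. Since $n\sigma^2\ge t$, this also exceeds $4t$ for large $K$. This proves (A.15).

**Part IV: Averaging over the other components.** By Fubini's theorem and Markov's inequality, on $\mathcal Y_1$ and with conditional probability at least $1-2C/n$, inequality (A.14) holds on a set of $\Pi_j$-probability at least $1/2$. When this happens and $\mathcal Y_3$ holds, (A.7) and (A.15) give

$$
1\ge\Pi(\mathcal G_j\mid\mathcal D)\,\frac{e^{-t}}{12\bar D}\int\mathrm{BF}(f)\,d\Pi_j(f)\ge\Pi(\mathcal G_j\mid\mathcal D)\,e^{2t}.
$$

Summing over $j$, we conclude that $\mathbb E_0\Pi(S\ne S_0\mid\mathcal D)\le o(1)+s_0(e^{-2t}+2C/n)\to0$. ∎

*Proof of Corollary 1.* It suffices to verify Condition 3 along any admissible sequence of truths.

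In (a), we have $\bar D\lesssim n^{1/3}$, $d\lesssim\min(r^{-4/5},n^{2/7})$ and $r\lesssim\sqrt{t/n}+n^{-1/3}$. Since $s_0\lesssim\sqrt{n/t}$,

$$
\epsilon^2\lesssim r+\sqrt{t/n}+\sqrt{\bar D/n}\lesssim r+n^{-1/3}.
$$

Therefore $\epsilon^2d\lesssim r^{1/5}+n^{-1/21}\to0$ and $\epsilon^2\bar D/t\lesssim n^{-1/6}+1/t\to0$.

In (b), we have $\epsilon^2\lesssim s_nr^2$, $d\lesssim1/r$, $r^2\le t/n+(\log n/n)^{2/3}$ and $\bar D\lesssim n^{2/5}$. Therefore $\epsilon^2d\lesssim s_nr\to0$ and $\epsilon^2\bar D/t\lesssim n^{-1/3}+(\log n)^{2/3}/t\to0$. ∎

### A.3 Proof of Theorem 3

We use Ingster's mixture method [11]. Let $\Phi$ be smooth, supported in $(0,1)$, odd about $1/2$, and of unit norm. For $\varsigma\in\{-1,1\}^D$, put

$$
h_\varsigma(x)=\gamma\sum_k\varsigma_k\Phi(Dx-k+1).
$$

This function integrates to zero and has norm $\gamma$. It is bounded by $B$ and lies in $C^\alpha(L)$ if $\gamma D^\alpha$ is small. Let $\mathbb P_\emptyset$ be the law of the data when $f=0$. Let $\mathbb P_j$ be the average over $\varsigma$ of the laws with $f(x)=h_\varsigma(x_j)$.

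The function $\mathcal K(u,v)=\int q(y;u)q(y;v)/q(y;0)-1$ has four continuous derivatives near the origin and vanishes on both axes. Hence $\mathcal K(u,v)=O(|uv|)$. Its Taylor terms of degree at most three are multiples of $uv$, $u^2v$ and $uv^2$. These cancel on averaging over $(\pm u,\pm v)$.

Since $\Phi$ is odd, the integral of $\mathcal K(h_\varsigma,h_{\varsigma'})$ over cell $k$ depends on the signs only through $\varsigma_k\varsigma_k'$. It follows that

$$
\int_0^1\mathcal K(h_\varsigma,h_{\varsigma'})\,dx=a_1+\frac{a_2}D\sum_k\varsigma_k\varsigma_k',\qquad a_1=O(\gamma^4),\quad a_2=O(\gamma^2).
$$

For $D\le n$, this gives

$$
\mathbb E_\emptyset\Big(\frac{d\mathbb P_j}{d\mathbb P_\emptyset}\Big)^2\le e^{na_1}\cosh(na_2/D)^D\le\exp\{C\min(n\gamma^2,\ n^2\gamma^4/D)\}.
$$

For a small constant $k_1$, consider two choices:

- $D=1$ and $\gamma=k_1\sqrt{\log p/n}$;
- $D=\lceil(n/\sqrt{\log p})^{2/(4\alpha+1)}\rceil$ and $\gamma=k_1D^{-\alpha}$.

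Both make the second moment at most $\sqrt p$. The larger $\gamma$ is at least $k_0\rho_\alpha$ for some $k_0>0$. By Cauchy–Schwarz, every selector satisfies

$$
\frac1p\sum_j\mathbb P_j(\widehat S=\{j\})\le\frac{p^{1/4}}p\sum_j\mathbb P_\emptyset(\widehat S=\{j\})^{1/2}\le p^{-1/4}\to0 .
$$

This proves the theorem. ∎

### A.4 Proofs of Theorem 4 and Proposition 1

The prior is now (2.1).

**Lemma A.6** (prior bounds). Suppose that $pe^{-t}\le n^{-8}$, $\max(d,t)\le n$ and $\max_j\|\widetilde X_j\|_2^2\le Ln$. Let

$$
\mathcal A=\{\kappa\le n^2e^{-t},\ |\mu|\le n^2,\ \max_j\|\beta_j\|_2\le n^4\}.
$$

Then $\Pi(\mathcal A^c)\le3e^{-n^2}$, and $\Pi(\mathcal A,S=S')\le|S'|!\,(2e^{-t})^{|S'|}$ for every $S'$. Given any $\kappa\le n^2e^{-t}$, each index enters $S$ with probability at most $2\kappa$, and $\|\sum_{j\notin S}\widetilde X_j\beta_j\|_2\le1/n$.

*Proof.* We have $\Pi(\kappa>n^2e^{-t})\le e^{-n^2}$. For smaller $\kappa$, $\lambda_0\ge e^t/(2n^2)\ge2\lambda_1$. The first claim follows from (A.2) and the Gaussian tail of $\mu$.

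Beyond $\omega$, the weighted spike density is at most the weighted slab density. This gives the bound $2\kappa$, and then $\mathbb E\kappa^s\le s!\,e^{-ts}$ gives the bound for $S'$.

Finally, $\omega\le Cdtn^2e^{-t}$, so $p\sqrt{Ln}\,\omega\le1/n$. ∎

**Lemma A.7** (tests). Let $\eta^*\in\mathbb R^n$ satisfy $x:=\sum_i\min\{(\eta_i^*-\eta_{0i})^2,1\}\ge8$. There is a test of $\eta_0$ against $\{\eta:\|\eta-\eta^*\|_\infty\le2/n\}$ with both errors at most $e^{-x/C}$.

*Proof.* Put $u_i=\eta_i^*-\eta_{0i}$ and $w_i=\mathrm{sign}(u_i)\min\{(|u_i|-2/n)_+,1\}$. Then $\|w\|_2^2\ge x-4\ge x/2$. The statistic $\sum_iw_i\{\arctan y_i-\psi(\eta_{0i})\}$ has mean zero under $\eta_0$. By (A.3), its mean is at least $\|w\|_2^2/C$ under every alternative. Threshold at half this value and apply Hoeffding's inequality. ∎

*Proof of Theorem 4.* Put $R=s_0d\log n\le t/K$ and $\vartheta=1-1/\gamma$. Then $pe^{-t}\le e^{-\vartheta t}$, so Lemma A.6 applies for large $K$.

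Let $\mathcal N$ be the set where $e^{-t}\le\kappa\le2e^{-t}$, $|\mu-\mu_0|\le1/n$, $\|\beta_j-\beta_{0j}\|_2\le n^{-2}$ for $j\in S_0$, and $\|\beta_j\|_2\le\omega$ for $j\notin S_0$. By (A.2) and Lemma A.6, $\Pi(\mathcal N)\ge e^{-ts_0-CR}$. On $\mathcal N$, we have $\|\eta-\eta_0\|_\infty\le L+1$ and $\|\eta-\eta_0\|_2^2\le CR$. Lemma A.1 gives $\int\Lambda\,d\Pi\ge e^{-ts_0-CR}$ with probability tending to one. Since $ts_0+CR\le Cn$, (A.1) removes $\mathcal A^c$.

Let $U_{km}\subset\mathcal A$ consist of the draws that omit $k$ active indices and include $m$ inactive ones. There are at most $2^{s_0}p^m/m!$ such models, and each has $|S|!\le2^{s_0+m}s_0!\,m!$. By Lemma A.6, for large $K$,

$$
e^{ts_0+CR}\,\Pi(U_{km})\le e^{CR+tk}(4e^{-\vartheta t})^m\le\exp(\vartheta t/8+tk-\vartheta tm/2). \tag{A.17}
$$

If $m\ge\max(1,4k/\vartheta)$, the right side is at most $e^{-\vartheta tm/8}$. The sum over these pairs tends to zero, so (A.1) removes them.

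The remaining incorrect models have $k\ge1$ and $m<4k/\vartheta$. Their size is at most $(1+4/\vartheta)s_0\le Ks_0$. For each $k$, Lemma A.6 shows that their predictors are covered by $e^{Ctk}$ uniform balls of radius $2/n$, each centered in the span of its model.

By (3.2), each center satisfies Lemma A.7 with $x\ge Ktk/C$. The maximum of all these tests has type I error at most $\sum_{k\ge1}e^{Ctk-Ktk/C}$. By (A.17), the last term of (A.1) has a bound of the same form. Both tend to zero for large $K$. ∎

*Proof of Proposition 1.* Lemma A.6 applies in both parts. The set $\mathcal N=\{\kappa\le2e^{-t},\,S=\emptyset,\,|\mu-\mu_0|\le1/n\}$ has prior mass at least $1/(Cn)$.

(a) With probability tending to one, $\sum_if_{01}(x_{i1})^2=o(d\log n)$ by Markov's inequality. By Chernoff's bound on a finer grid, every interval of the length in (A.4) also contains at least $n/(Cd)$ of the $x_{i1}$. Fix such a design. Lemma A.1 gives $\int\Lambda\,d\Pi\ge e^{-o(d\log n)}$ with probability tending to one.

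Cover the predictors in $\mathcal A\cap\{S=\{1\}\}$ by $e^{Cd\log n}$ balls as above. Lemma A.7 and (A.1) remove those with $\sum_i\min\{(\eta_i-\eta_{0i})^2,1\}\ge Md\log n$, for a large constant $M$.

On the remainder, the spline determined by $(\mu,\beta_1)$ is bounded by $2B+4$. Otherwise (A.4) would give $|\eta_i-\eta_{0i}|\ge1$ at $n/(Cd)\gg d\log n$ points. Stability of B-splines then gives $|\beta_{1k}-\beta_{11}|\le C$ for all $k$. Where $\|\beta_1\|_2>\omega$, the conditional prior density of $\beta_1$ is at most $2\kappa\Psi(\beta_1\mid\lambda_1)\le\lambda_1^de^{-\lambda_1|\beta_{11}|}$. The remainder thus has prior mass at most $2(C/n)^{d-1}$, and (A.1) removes it too.

(b) Take Gaussian responses with unit variance, and let $n$ be a square. Let $(x_{i1},x_{i2})$ run over the midpoints of a regular $\sqrt n\times\sqrt n$ grid, and set $x_{i2}=\dots=x_{ip}$. Let $f_0$ be the multiple of $x_1-1/2$ with $\sum_if_0(x_i)^2=(c+2)\log p$. Then $\|f_0\|_\infty\to0$.

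An underfitted predictor is constant along each grid line on which only $x_1$ varies. A difference $u$ in means has squared Hellinger distance $2(1-e^{-u^2/8})=(1+o(1))u^2/4$ as $u\to0$. The best constant on each line lies in the range of $f_0$, and $f_0$ averages to zero on the line. Therefore

$$
nH_n^2\ge(1-o(1))\frac{c+2}4\log p>\log p+n^{1/(2\alpha+1)},
$$

because $c>2$ and $d=o(\log p)$.

On $\mathcal N$, the Kullback–Leibler divergence is $(1+o(1))\frac{c+2}2\log p$, and the variance of $\log\Lambda$ is twice that. Lemma A.1 with $x=(\log p)^{2/3}$ gives $\int\Lambda\,d\Pi\ge p^{-(c+2)/2-o(1)}$ with probability tending to one. By Lemma A.6, $\Pi(S=S_0)\le2p^{-c}+3e^{-n^2}$. Since $c>(c+2)/2$, (A.1) completes the proof. ∎
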